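\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\pE}{\mathsf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{An elementary proof of sample path regularity for\\ Whittle--Mat\'ern fields on metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regularity theorems of Bolin, Simas and Wallin for Gaussian Whittle--Mat\'ern fields on compact metric graphs. We show directly that the eigenfunction expansion of the field converges in a H\"older space that incorporates the vertex conditions. Existence, differentiability, H\"older continuity and the Kirchhoff conditions of all orders then follow from one estimate. The only result on quantum graphs that we assume is that the Laplacian has an orthonormal eigenbasis with eigenvalues tending to infinity. The proof does not call on interpolation theory, Sobolev embeddings on graphs, Weyl's law or the Kolmogorov--Chentsov theorem.
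\end{abstract}

\section{Introduction}

Data recorded along roads or rivers call for Gaussian fields indexed by all points of a network. Bolin, Simas and Wallin \cite{BSW} constructed such fields on an arbitrary compact metric graph $\Gamma$ by solving
\begin{equation}\label{eq:spde}
(\kappa^2-\Delta_\Gamma)^{\alpha/2}(\tau u)=\cW,
\end{equation}
where $\kappa,\tau>0$, $\alpha>1/2$, $\Delta_\Gamma$ is the Kirchhoff Laplacian and $\cW$ is Gaussian white noise. Their two main results, \cite[Theorems~1 and~3]{BSW}, describe how $\alpha$ determines the Sobolev and H\"older regularity of these \emph{Whittle--Mat\'ern fields}. In particular, they show that the model contains differentiable fields.

The proof in \cite{BSW} has several stages. The domains of powers of $\kappa^2-\Delta_\Gamma$ are identified through energetic spaces and real interpolation, and a fractional Sobolev embedding is proved on $\Gamma$. The noise is then tested against smoothed Dirac measures, a Kolmogorov--Chentsov theorem for metric spaces is applied, and the resulting process is shown to solve \eqref{eq:spde}. Weyl's law is an additional input. Related methods have been used for variable coefficients \cite{BKKS} and for $\kappa=0$ \cite{BCSW}. Larger H\"older exponents for $u$ and its first two derivatives, and the Kirchhoff condition for all $\alpha>3/2$, were obtained in \cite{BRS}. Sharp regularity results were derived in \cite{ABS}, which develops Sobolev spaces of all orders on metric graphs and proves uniform bounds for eigenfunctions. For general Dirichlet spaces there is also an approach through heat kernel estimates and Littlewood--Paley theory \cite{KOPP}.

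In this work we estimate the eigenfunction expansion of $u$ directly. This strategy is classical on Euclidean domains \cite{DPZ,DS}, where one combines bounds on the eigenfunctions, growth of the eigenvalues and Kolmogorov's criterion. On a graph the first two could be quoted from \cite{ABS} and from Weyl's law, but we need not quote any of the three. If $-\Delta_\Gamma\varphi=k^2\varphi$ with $k>0$, then $\varphi-\ii\varphi'/k$ is a multiple of $\exp(\ii kt)$ on each edge, and the functions $\varphi'/k$ are orthonormal when the functions $\varphi$ are. This bounds the eigenfunctions in one line. With Parseval's identity, it also gives all that we need about the eigenvalues. Further, we estimate only finite sums. These are smooth, so an elementary inequality replaces Kolmogorov's criterion. They also satisfy every vertex condition, so the derivatives and vertex conditions of $u$ require no separate treatment.

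The argument covers every order of smoothness below $\alpha-1/2$, which is more than is stated in \cite{BSW}. In view of \cite{ABS,BRS}, we do not claim the larger exponents as new. Our contribution is the proof.

Section~\ref{sec:graphs} fixes notation and Section~\ref{sec:fields} recalls the model. The results are stated in Section~\ref{sec:reg} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:disc} comments on the scope of the method.

\section{Quantum graphs and notation}\label{sec:graphs}

\subsection{Compact metric graphs and function spaces}

Let $\Gamma$ be a connected graph with finite vertex set $\cV$ and finite edge set $\cE$. Loops and multiple edges are allowed. Each edge $e$ is identified with an interval $[0,\ell_e]$, $0<\ell_e<\infty$. We write $|\Gamma|=\sum_e\ell_e$, and $d$ for the shortest path distance. The restriction of a function $f$ to $e$ is $f_e$, and derivatives $D^jf=f^{(j)}$ are taken edge by edge. The space $L_2(\Gamma)=\bigoplus_eL_2(e)$ has inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $H^1(\Gamma)=C(\Gamma)\cap\bigoplus_eH^1(e)$. For $0<\gamma<1$, the space of functions that are $\gamma$-H\"older continuous with respect to $d$ is $C^{0,\gamma}(\Gamma)$. For a function $g$ on an interval we set
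\[
[g]_\gamma=\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^\gamma}.
\]

Let $\cE_v$ be the set of edge ends at the vertex $v$, so that a loop is counted twice. The $j$th derivative in the direction away from $v$ is $\partial_e^jf(v)=f_e^{(j)}(0)$ at an initial end, and $\partial_e^jf(v)=(-1)^jf_e^{(j)}(\ell_e)$ at a terminal end. We say that $f$ satisfies the \emph{vertex condition of order $j$} if, at every $v\in\cV$,
\[
\partial_e^jf(v)\text{ is the same for all }e\in\cE_v\quad(j\text{ even}),
\qquad\quad
\sum_{e\in\cE_v}\partial_e^jf(v)=0\quad(j\text{ odd}).
\]

For an integer $m\ge0$ and $0<\gamma<1$, let $X^{m,\gamma}$ consist of the functions $f\in\bigoplus_eC^m([0,\ell_e])$ that satisfy the vertex conditions of orders $0,\dots,m$ and have finite norm
\[
\|f\|_{X^{m,\gamma}}=\sum_{e\in\cE}\Bigl(\sum_{j=0}^m|f_e^{(j)}(0)|+[f_e^{(m)}]_\gamma\Bigr).
\]
This norm controls $\sup|f_e^{(m)}|$ and hence, by integration, $\sup|f_e^{(j)}|$ for all $j\le m$. It is therefore equivalent to the usual norm of $\bigoplus_eC^{m,\gamma}([0,\ell_e])$, and the vertex conditions are preserved under limits. Thus $X^{m,\gamma}$ is a Banach space, continuously embedded in $C(\Gamma)$.

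\subsection{Quantum graphs}

The Kirchhoff Laplacian is the operator $\Delta_\Gamma f=f''$, defined for those $f\in\bigoplus_eH^2(e)$ that satisfy the vertex conditions of orders $0$ and $1$. It is self-adjoint on $L_2(\Gamma)$ and has compact resolvent \cite[Theorems~1.4.4 and~3.1.1]{BK}. For $g$ in its domain and $f\in H^1(\Gamma)$, integration by parts gives
\begin{equation}\label{eq:parts}
(f',g')=(f,-\Delta_\Gamma g),
\end{equation}
since the boundary terms at $v$ add up to $-f(v)\sum_{e\in\cE_v}\partial_eg(v)=0$. In particular, $-\Delta_\Gamma$ is nonnegative and its kernel consists of the constants. Hence $L_2(\Gamma)$ has a real orthonormal basis $\{\varphi_n\}_{n\ge0}$ with
\[
-\Delta_\Gamma\varphi_n=k_n^2\varphi_n,\qquad 0=k_0<k_1\le k_2\le\cdots,\qquad k_n\to\infty .
\]
Each $\varphi_n$ is smooth on the edges. Because $\varphi_n''=-k_n^2\varphi_n$, it satisfies the vertex conditions of all orders, and so belongs to every $X^{m,\gamma}$.

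\section{Whittle--Mat\'ern fields on compact metric graphs}\label{sec:fields}

The operator $L=\kappa^2-\Delta_\Gamma$ has eigenvalues $\lambda_n=\kappa^2+k_n^2$, and its powers are defined by $L^r\varphi_n=\lambda_n^r\varphi_n$. For $r\in\mathbb R$, let $\dot H^r$ be the completion of the span of the $\varphi_n$ in the norm given by $\|f\|_r^2=\sum_n\lambda_n^r(f,\varphi_n)^2$.

White noise is a centered Gaussian family $\{\cW(g):g\in L_2(\Gamma)\}$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$ with $\pE[\cW(f)\cW(g)]=(f,g)$. As in \cite{BSW}, a solution of \eqref{eq:spde} is an $L_2(\Gamma)$-valued random variable $u$ such that
\begin{equation}\label{eq:sol}
(u,g)=\cW(\tau^{-1}L^{-\alpha/2}g)\quad\text{a.s., for each }g\in L_2(\Gamma).
\end{equation}
The variables $\xi_n=\cW(\varphi_n)$ are independent and standard Gaussian, and \eqref{eq:sol} forces $(u,\varphi_n)=\tau^{-1}\lambda_n^{-\alpha/2}\xi_n$. So there is at most one solution, up to null sets. We will obtain it as the limit of
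\[
S_N=\tau^{-1}\sum_{n=0}^N\lambda_n^{-\alpha/2}\xi_n\varphi_n .
\]

\section{Sample path regularity}\label{sec:reg}

Our first result concerns H\"older regularity. For a Banach space $X$, we write $L_p(\Omega;X)$ for the usual Bochner space.

\begin{Theorem}\label{thm:holder}
Let $\alpha>1/2$. Then \eqref{eq:spde} has a unique solution, and it has a modification $u$ with the following property. Whenever $m\ge0$ is an integer, $0<\gamma<1$ and
\begin{equation}\label{eq:range}
m+\gamma<\alpha-\tfrac12,
\end{equation}
the sample paths of $u$ lie in $X^{m,\gamma}$, and $S_N\to u$ in $L_p(\Omega;X^{m,\gamma})$ for all $1\le p<\infty$. In particular,
\begin{enumerate}
\item $D^mu$ exists classically and is $\gamma$-H\"older continuous on each edge;
\item if $m$ is odd, then $\sum_{e\in\cE_v}\partial_e^mu(v)=0$ at every vertex $v$;
\item if $m$ is even, then $D^mu\in C^{0,\gamma}(\Gamma)$.
\end{enumerate}
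\end{Theorem}

The second result gives the exact Sobolev regularity.

\begin{Theorem}\label{thm:sobolev}
Let $\alpha>1/2$ and let $u$ be the solution of \eqref{eq:spde}.
\begin{enumerate}
\item If $r<\alpha-1/2$, then $u\in L_2(\Omega;\dot H^r)$. If $r\ge\alpha-1/2$, then $u\notin\dot H^r$ a.s.
\item If $\alpha>3/2$, then $u\in H^1(\Gamma)$ a.s. If $\alpha\le3/2$, then $u\notin H^1(\Gamma)$ a.s.
\end{enumerate}
\end{Theorem}

Together they contain every assertion of the two main theorems of \cite{BSW}, which we list for comparison.

\begin{Corollary}[{\cite[Theorems~1 and~3]{BSW}}]\label{cor:bsw}
Let $\alpha>1/2$, $\alpha^*=\lceil\alpha-1/2\rceil-1$ and $q=\lfloor\alpha\rfloor$. The solution $u$ lies in $L_2(\Omega;\dot H^{\alpha-1/2-\epsilon})$ for all $\epsilon>0$, and it lies in $H^1(\Gamma)$ a.s.\ exactly when $\alpha>3/2$. Almost surely, it has derivatives up to order $\alpha^*$ and satisfies the vertex conditions of all odd orders up to $\alpha^*-1$. Moreover, $D^mu$ has a modification with paths in $C^{0,\gamma}(\Gamma)$ in each of the following cases:
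\begin{enumerate}
\item $m=0$ and $0<\gamma<\min\{\alpha-1/2,1/2\}$;
\item $q$ is even, $m=q$ and $0<\gamma<\alpha-q-1/2$;
\item $\alpha\ge2$, $q$ is odd, $m=q-1$ and $0<\gamma<\min\{\alpha-q,1/2\}$;
\item $m$ is even, $0\le m\le\alpha-3$ and $0<\gamma<1/2$.
\end{enumerate}
\end{Corollary}

\section{Proofs of the results in Section~\ref{sec:reg}}\label{sec:proofs}

By scaling we may take $\tau=1$. Put $\psi_0=0$ and $\psi_n=\varphi_n'/k_n$ for $n\ge1$. By \eqref{eq:parts}, the system $\{\psi_n\}_{n\ge1}$ is orthonormal in $L_2(\Gamma)$. On each edge we have $(\varphi_n-\ii\psi_n)'=\ii k_n(\varphi_n-\ii\psi_n)$, so there are constants $c_{n,e}\in\mathbb C$ with
\begin{equation}\label{eq:exp}
\varphi_{n,e}(t)-\ii\psi_{n,e}(t)=c_{n,e}\exp(\ii k_nt),\qquad 0\le t\le\ell_e.
\end{equation}
Integrating the squared modulus over $\Gamma$ gives
\begin{equation}\label{eq:amp}
\sum_{e\in\cE}\ell_e|c_{n,e}|^2=\|\varphi_n\|^2+\|\psi_n\|^2\in\{1,2\},
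\qquad\text{and so}\qquad |c_{n,e}|\le\sqrt{2/\ell_e}.
\end{equation}
The representation \eqref{eq:exp} is the Pr\"ufer substitution of Sturm--Liouville theory. The orthonormality of the $\psi_n$ reflects the well-known factorization of the graph Laplacian into first-order operators; see, e.g., \cite{FKW}.

The next lemma is immediate from Weyl's law, and a reader who takes that law as given, as is done in \cite{BSW}, may skip the proof.

\begin{Lemma}\label{lem:sum}
The series $\sum_n\lambda_n^{-r}$ converges if and only if $r>1/2$.
\end{Lemma}

\begin{proof}
Since $\lambda_n\to\infty$, it suffices to consider $0<r<1$. Let $0<h\le\ell:=\min_e\ell_e$ and $F_n(h)=|\int_0^h\exp(\ii k_nt)\,dt|^2$. If $\chi$ is the indicator of the segment $[0,h]$ of the edge $e$, then \eqref{eq:exp} gives $|c_{n,e}|^2F_n(h)=(\chi,\varphi_n)^2+(\chi,\psi_n)^2$. Parseval's identity for $\{\varphi_n\}$ and Bessel's inequality for $\{\psi_n\}$ yield $h\le\sum_n|c_{n,e}|^2F_n(h)\le2h$. Multiplying by $\ell_e$, summing over $e$ and using \eqref{eq:amp}, we get
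\begin{equation}\label{eq:parseval}
\tfrac12|\Gamma|\,h\le\sum_{n\ge0}F_n(h)\le2|\Gamma|\,h.
\end{equation}
Set $w_n=\int_0^\ell F_n(h)h^{2r-3}\,dh$. By \eqref{eq:parseval}, $\sum_nw_n$ is finite exactly when $\int_0^\ell h^{2r-2}\,dh$ is, that is, when $r>1/2$. Now $w_0<\infty$ because $F_0(h)=h^2$. For $n\ge1$ we have $F_n(h)=4k_n^{-2}\sin^2(k_nh/2)$, and therefore
\[
w_n=k_n^{-2r}\int_0^{k_n\ell}4\sin^2(x/2)\,x^{2r-3}\,dx.
\]
As $0<r<1$, the last integral increases to a finite positive limit. Hence $\sum_nw_n$ and $\sum_n\lambda_n^{-r}$ converge or diverge together.
\end{proof}

We also use a special case of the Garsia--Rodemich--Rumsey inequality \cite{GRR}. We need it only for smooth functions, whose H\"older seminorm is finite from the outset. The familiar device of choosing a nearly extremal pair of points then proves it without chaining.

\begin{Lemma}\label{lem:grr}
Let $0<\gamma<1$, $p\ge1$ and $\delta=8^{-1/\gamma}$. For every $g\in C^1([0,\ell])$,
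\[
[g]_\gamma^p\le\frac{2^p}{\delta^2}\int_0^\ell\!\!\int_0^\ell\frac{|g(x)-g(y)|^p}{|x-y|^{\gamma p+2}}\,dx\,dy.
\]
\end{Lemma}

\begin{proof}
Since $M=[g]_\gamma$ is finite, there are $a<b$ with $|g(b)-g(a)|\ge\frac34Mh^\gamma$, where $h=b-a$. For $x\in[a,a+\delta h]$ and $y\in[b-\delta h,b]$, we have $0<y-x\le h$ and
\[
|g(x)-g(y)|\ge\tfrac34Mh^\gamma-2M(\delta h)^\gamma=\tfrac12Mh^\gamma.
\]
Thus the integrand is at least $(M/2)^ph^{-2}$ on a square of area $\delta^2h^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Fix $m$ and $\gamma$ as in \eqref{eq:range}, and choose $\beta\in(\gamma,1)$ with $m+\beta<\alpha-1/2$. It suffices to treat $p\ge2/(\beta-\gamma)$. Below, $C$ denotes constants that depend only on $\Gamma,\kappa,m,\beta,\gamma$ and $p$.

By \eqref{eq:exp}, $\varphi_{n,e}^{(j)}(t)$ is the real part of $c_{n,e}(\ii k_n)^j\exp(\ii k_nt)$. We have $\max\{\kappa,k_n\}\le\lambda_n^{1/2}$, and $|\exp(\ii\theta)-1|\le\min\{2,|\theta|\}\le2|\theta|^\beta$ for real $\theta$. So \eqref{eq:amp} gives, for $0\le j\le m$ and $x,y\in[0,\ell_e]$,
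\begin{equation}\label{eq:eig}
|\varphi_{n,e}^{(j)}(0)|\le C\lambda_n^{(m+\beta)/2},
\qquad
|\varphi_{n,e}^{(m)}(x)-\varphi_{n,e}^{(m)}(y)|\le C\lambda_n^{(m+\beta)/2}|x-y|^\beta.
\end{equation}

Let $N'>N$ and $f=S_{N'}-S_N$. Set $\sigma_N^2=\sum_{n>N}\lambda_n^{m+\beta-\alpha}$, which tends to zero by Lemma~\ref{lem:sum}. By \eqref{eq:eig} and the independence of the $\xi_n$, the centered Gaussian variables $f_e^{(j)}(0)$ and $f_e^{(m)}(x)-f_e^{(m)}(y)$ have standard deviations at most $C\sigma_N$ and $C\sigma_N|x-y|^\beta$, respectively. Hence $\pE|f_e^{(j)}(0)|^p\le C\sigma_N^p$. Applying Lemma~\ref{lem:grr} to the smooth function $f_e^{(m)}$ and taking expectations, we also get
\[
\pE\bigl([f_e^{(m)}]_\gamma^p\bigr)\le C\sigma_N^p\int_0^{\ell_e}\!\!\int_0^{\ell_e}|x-y|^{(\beta-\gamma)p-2}\,dx\,dy\le C\sigma_N^p,
\]
because the exponent is nonnegative. Summing over $j$ and $e$ gives
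\begin{equation}\label{eq:cauchy}
\pE\|S_{N'}-S_N\|_{X^{m,\gamma}}^p\le C\sigma_N^p.
\end{equation}
Thus $S_N$ converges to some $u$ in the Banach space $L_p(\Omega;X^{m,\gamma})$.

For $g\in L_2(\Gamma)$ we have $(S_N,g)=\cW\bigl(\sum_{n\le N}\lambda_n^{-\alpha/2}(g,\varphi_n)\varphi_n\bigr)$. Letting $N\to\infty$ in $L_2(\Omega)$ gives \eqref{eq:sol}, so $u$ is the unique solution. In particular, the limits obtained for different $(m,\gamma,p)$ are a.s.\ the same continuous function. Setting $u=0$ on one null set, we arrange that all paths lie in $X^{m,\gamma}$ for every pair in \eqref{eq:range} with $\gamma$ rational. Since these spaces decrease as $\gamma$ increases, the same holds for every pair in \eqref{eq:range}.

Statements (i) and (ii) are part of the definition of $X^{m,\gamma}$. If $m$ is even, the vertex condition of order $m$ says that $D^mu$ is a well-defined continuous function on $\Gamma$. A shortest path between $s,s'\in\Gamma$ splits at the vertices into segments of length at most $d(s,s')$, with at most two segments in any edge. Therefore
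\[
|D^mu(s)-D^mu(s')|\le2\sum_{e\in\cE}[u_e^{(m)}]_\gamma\,d(s,s')^\gamma,
\]
which is (iii).
\end{proof}

\begin{Remark}
In \cite{BSW}, point values of the field are defined as $\cW(g_s)$, where $g_s=(L^{-\alpha/2})^*\delta_s$ is the element of $L_2(\Gamma)$ with coefficients $(g_s,\varphi_n)=\lambda_n^{-\alpha/2}\varphi_n(s)$. Both $\cW(g_s)$ and $u(s)$ are the $L_2(\Omega)$ limit of $S_N(s)$. So $u$ is also a modification of that process in the pointwise sense.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
We have $\|u\|_r^2=\sum_n\lambda_n^{r-\alpha}\xi_n^2$ a.s. If $r<\alpha-1/2$, this has finite expectation by Lemma~\ref{lem:sum}. Otherwise $\sum_n\lambda_n^{r-\alpha}=\infty$, so
\[
\pE\exp(-\|u\|_r^2)=\prod_{n\ge0}(1+2\lambda_n^{r-\alpha})^{-1/2}=0,
\]
and $\|u\|_r=\infty$ a.s. This proves (i).

If $\alpha>3/2$, then $u\in X^{1,\gamma}\subset H^1(\Gamma)$ for small $\gamma$, by Theorem~\ref{thm:holder}. Conversely, any $f\in H^1(\Gamma)$ satisfies $k_n(f,\varphi_n)=(f',\psi_n)$ by \eqref{eq:parts}, so Bessel's inequality gives $\|f\|_1^2\le\kappa^2\|f\|^2+\|f'\|^2<\infty$. If $\alpha\le3/2$, then $\|u\|_1=\infty$ a.s.\ by (i), and hence $u\notin H^1(\Gamma)$ a.s.
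\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bsw}]
The claims about $\dot H^{\alpha-1/2-\epsilon}$ and $H^1(\Gamma)$ are contained in Theorem~\ref{thm:sobolev}. Since $0\le\alpha^*<\alpha-1/2$, Theorem~\ref{thm:holder} gives $u\in X^{\alpha^*,\gamma}$ for small $\gamma$. This yields the derivatives and the vertex conditions up to order $\alpha^*$. In each of the cases (i)--(iv), $m$ is even, $\gamma<1/2$ and \eqref{eq:range} holds, so Theorem~\ref{thm:holder}(iii) applies.
\end{proof}

\section{Discussion}\label{sec:disc}

Existence, H\"older regularity and the vertex conditions all come from the estimate \eqref{eq:cauchy}, whose proof is the same for every $\alpha$ and every order of derivative. The way the edges are joined enters that estimate only through the integration by parts formula \eqref{eq:parts}. This is why loops and multiple edges need no special care.

The simplicity comes from the exact formula \eqref{eq:exp}, and hence from the constant coefficients in \eqref{eq:spde}. The models with variable coefficients in \cite{ABS,BKKS,BRS} are not covered here. We have also neither used nor reproved the deterministic Sobolev embedding \cite[Theorem~2]{BSW}, which served as a tool in the original proof and remains of independent interest.

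\begin{thebibliography}{99}

\bibitem{ABS}
E.~Awadelkarim, D.~Bolin and A.~B.~Simas (2025). Fractional and integer order Sobolev spaces for compact metric graphs. arXiv:2512.13308.

\bibitem{BK}
G.~Berkolaiko and P.~Kuchment (2013). \emph{Introduction to Quantum Graphs}. Mathematical Surveys and Monographs 186, American Mathematical Society.

\bibitem{BCSW}
D.~Bolin, J.~Cordeiro, A.~B.~Simas and J.~Wallin (2026). Intrinsic Gaussian fields and exact nonparametric regression on metric graphs. arXiv:2612.00214.

\bibitem{BKKS}
D.~Bolin, M.~Kov\'acs, V.~Kumar and A.~B.~Simas (2024). Regularity and numerical approximation of fractional elliptic differential equations on compact metric graphs. \emph{Math. Comp.} 93. arXiv:2302.03995.

\bibitem{BRS}
D.~Bolin, L.~Riera-Segura and A.~B.~Simas (2025). A new class of non-stationary Gaussian fields with general smoothness on metric graphs. arXiv:2501.11738.

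\bibitem{BSW}
D.~Bolin, A.~B.~Simas and J.~Wallin (2024). Gaussian Whittle--Mat\'ern fields on metric graphs. \emph{Bernoulli} 30. arXiv:2205.06163.

\bibitem{DPZ}
G.~Da~Prato and J.~Zabczyk (1992). \emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press.

\bibitem{DS}
M.~Dashti and A.~M.~Stuart (2017). The Bayesian approach to inverse problems. In \emph{Handbook of Uncertainty Quantification}, Springer.

\bibitem{FKW}
S.~A.~Fulling, P.~Kuchment and J.~H.~Wilson (2007). Index theorems for quantum graphs. \emph{J. Phys. A} 40, 14165--14180.

\bibitem{GRR}
A.~M.~Garsia, E.~Rodemich and H.~Rumsey, Jr. (1970). A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana Univ. Math. J.} 20, 565--578.

\bibitem{KOPP}
G.~Kerkyacharian, S.~Ogawa, P.~Petrushev and D.~Picard (2018). Regularity of Gaussian processes on Dirichlet spaces. \emph{Constr. Approx.} 47. arXiv:1508.00822.

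\end{thebibliography}

\end{document}
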